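\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\varepsilon_{\mathrm{vol}}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ul}{\underline}
\newcommand{\snd}{\mathrm{from}}
\newcommand{\rcv}{\mathrm{to}}

\title{Constellation Ensembles and Hyperpfaffians of Small Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolff wrote the partition function of $M$ constellations, each made of charge $L$ particles on $K$ parallel lines, as a Hyperpfaffian when $\beta L^2$ is a perfect square. The underlying form has degree $\sqrt d$, where $d=\beta L^2K^2$. We show that for $M\ge3$, a Hyperpfaffian formula in single and double integrals, valid for all weights, exists exactly when $\beta L^2$ is an integer. In that range the degree can be taken to be $O(K\log^2M\log(dM))$, and $K$ can be replaced by $\sqrt K$ when the lines are equally spaced. For fixed $M$, the least possible degree is of order $\log d$. We also treat unequal charges, and extend the main constructions to concentric circles.
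\end{abstract}

\noindent\textbf{Keywords:} Partition function, Hyperpfaffian, Constellation ensemble, Confluent Vandermonde, Tensor network

\section{Introduction}
\label{sec:intro}

Fix $K$ horizontal lines in the complex plane, and let $M$ vertical rods slide along them. Each rod carries a positive integer charge $L_k$ at the point where it crosses the $k^{\rm th}$ line. The charges repel logarithmically, an external potential confines the rods, and the system is held at inverse temperature $\beta$. This is the \emph{Homogeneous Constellation Ensemble} of Wolff \cite{Wolff}, in which the charges on one rod are called a \emph{constellation}. It is \emph{Monocharge} when all the $L_k$ agree. A single line of unit charges is the usual $\beta$-ensemble.

Put $L=\gcd(L_1,\ldots,L_K)$ and $d=\beta(L_1+\cdots+L_K)^2$. The main results of \cite[Theorems 4.1 and 6.1]{Wolff} apply when $\beta L^2$ is a perfect square. They attach to each constellation a form of degree $R=\sqrt d$ on a space of dimension $RM$, and express the partition function as a Hyperpfaffian of single or double integrals of that form. We improve both the hypothesis and the degree.
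\begin{enumerate}
\item \emph{The range of temperatures.} A formula of the same shape holds whenever $\beta L^2$ is an integer. For $M\ge3$ and any other $\beta$, no polynomial in finitely many single and double integrals gives the partition function for all weights.
\item \emph{The degree.} Suppose $\beta L^2$ is an integer. For fixed $M$, the least possible $R$ is of order $\log d$, an exponential improvement on $\sqrt d$. In the Monocharge case we obtain $R=O(K\log^2M\log(dM))$ with an absolute constant, and $R=O(\sqrt K\log^2M\log(dM))$ if the lines are equally spaced. The dimension is still $RM$.
\item \emph{The role of symmetry.} Wronskian forms are covariant under translation. Every covariant form has $R\ge\sqrt d$, and we attain this bound asymptotically as the integer $\beta L^2$ grows. Thus, the smaller forms must break the symmetry.
\end{enumerate}
For example, take $\beta=1$ and equally spaced lines of charge $L$. Our degree is $o(LK)$, against $LK$ in \cite{Wolff}, as soon as $LK/\log^6M\to\infty$. We do not lower Wolff's degree in the opposite regime, where $M\to\infty$ with everything else fixed.

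Sections \ref{sec:prelim} and \ref{sec:db} reduce Hyperpfaffian formulas to one algebraic identity, and Section \ref{sec:results} states the results. Section \ref{sec:conf} treats covariant forms. The main construction is in Section \ref{sec:net}, where a fast algorithm for the Boltzmann factor is converted into a form of small degree. Section \ref{sec:obstruct} contains the impossibility results, and Section \ref{sec:circ} passes to circles.

\subsection{Historical context}

Dyson \cite{Dyson} interpreted the eigenvalues of the classical random matrix ensembles as a log-gas. At $\beta=2$ its partition function is a determinant of integrals, and at $\beta=1,4$ it is a Pfaffian by the identities of de Bruijn \cite{deBruijn}. These formulas are the starting point for the exact theory of the three ensembles; see \cite{Forrester}. Shum \cite{Shum} showed that two linked lines of unit charges are also Pfaffian, and that they interpolate between $\beta=4$ and $\beta=2$.

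\subsection{Hyperpfaffian partition functions}

On one line, Luque and Thibon \cite{LT02} gave a Hyperpfaffian formula for even square $\beta$. Sinclair \cite{Sinclair} covered all squares, and also $\beta=n^2+1$ when $n$ is odd and $M$ is even. Wolff and Wells \cite{WW} treated mixtures of charges. For even square $\beta$, Sinclair and Wells \cite{SW} have since obtained the correlation functions, and Sinclair \cite{Sinclair26} has studied Hirota identities for square $\beta$. The forms in all of these papers are built from Wronskians, and have degree of order at least $\sqrt\beta$.

For even $\beta$ there is also a hyperdeterminant of order $\beta$ \cite{LT03}, and hyperdeterminants are special Hyperpfaffians \cite{Barvinok,Matsumoto}. That formula comes from multiplying determinants, as does the parton construction in physics \cite{Jain,LXR}. Our covariant forms use the same elementary device. The principal new results here are the logarithmic degree bounds and the converse statements.

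The construction of Section \ref{sec:net} draws on algebraic complexity theory. Sums over graphs are encoded by hyperdeterminants and Hyperpfaffians in hardness proofs \cite{Barvinok,IW}, and arithmetic circuits are turned into tensor networks in \cite{PGC}. We need an exact conversion with small bond dimension. We obtain it from a triangular case of the Lagrange--Good formula \cite{Good}, together with Strassen's idea of truncating power series at the degree of the output \cite{Strassen}.

\subsection{The homogeneous setup}

Let $M\ge2$, let $y_1<\cdots<y_K$, and place a charge $L_k$ at each point $x_m+iy_k$. Two constellations at horizontal distance $t>0$ contribute
\[
W(t)=t^{\beta\sum_kL_k^2}\prod_{j<k}\left(t^2+(y_k-y_j)^2\right)^{\beta L_jL_k}
\]
to the Boltzmann factor. The potential $U$ and the interactions within one constellation are collected in the measure $d\mu=w\,dx$, where
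\[
w(x)=e^{-\beta(L_1+\cdots+L_K)U(x)}\prod_{j<k}(y_k-y_j)^{\beta L_jL_k}.
\]
We allow any \emph{weight} $w\geq0$ with $\int(1+|x|)^{d(M-1)}\,d\mu<\infty$. The partition function is
\[
Z_M=\int_{x_1<\cdots<x_M}P(\vec x)\,d\mu(x_1)\cdots d\mu(x_M),\qquad P(\vec x)=\prod_{m<n}W(x_n-x_m).
\]
With $L$ the greatest common divisor of the charges, set
\[
\ell_k=L_k/L,\qquad Q=\ell_1+\cdots+\ell_K,\qquad b=\beta L^2,\qquad\text{so that } d=bQ^2.
\]
Let $J$ be the number of distinct values among the $L_k$. In the Monocharge case, $J=1$ and $Q=K$.

Suppose $b$ is an integer. Then
\[
W(t)=\prod_{j,k=1}^K\left(t+i(y_k-y_j)\right)^{b\ell_j\ell_k}
\]
is a monic polynomial of degree $d$. Hence $P$ is a polynomial of degree $d(M-1)$ in each variable and of total degree $D=d\binom M2$. It is symmetric if $d$ is even, and antisymmetric if $d$ is odd. List the $KM$ points $x_m+iy_k$ as $z_1,\ldots,z_{KM}$, and put $q_\nu=\ell_k$ when $z_\nu$ lies on the $k^{\rm th}$ line. Then, for a constant $c\neq0$,
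\begin{equation}\label{eq:points}
\prod_{\nu<\nu'}(z_{\nu'}-z_\nu)^{bq_\nu q_{\nu'}}=c\,P(\vec x).
\end{equation}

\section{Preliminary definitions}
\label{sec:prelim}

We write $\ul N=\{1,\ldots,N\}$ and $\Delta(\vec x)=\prod_{m<n}(x_n-x_m)$. Logarithms are to base $2$, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Hyperpfaffians}

Let $\ep_1,\ldots,\ep_N$ be the standard basis of $\C^N$, and let $\vol=\ep_1\wedge\cdots\wedge\ep_N$. If $\omega\in\bigwedge^R(\C^{Rn})$ with $R$ even, its \emph{Hyperpfaffian} is defined by
\[
\frac{\omega^{\wedge n}}{n!}=\PF(\omega)\,\vol.
\]
Forms are integrated one coefficient at a time.

\subsection{One-body forms}

A \emph{one-body form of degree $R$} for the ensemble is a continuous map $\psi:\R\to\bigwedge^R(\C^{RM})$ such that
\begin{equation}\label{eq:onebody}
\psi(x_1)\wedge\cdots\wedge\psi(x_M)=P(\vec x)\,\vol\qquad\text{whenever }x_1<\cdots<x_M.
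\end{equation}
It does not depend on the weight. To construct one, it is enough to obtain \eqref{eq:onebody} up to a nonzero constant, since $\psi$ can be rescaled.

We call $\psi$ \emph{polynomial} if its coefficients are polynomials of degree at most $d(M-1)$. Polynomial coefficients of higher degree can be truncated: deleting the powers above $d(M-1)$ in each variable leaves the right side of \eqref{eq:onebody} unchanged.

We call $\psi$ \emph{covariant} if $\psi(x)=\left(\bigwedge^Re^{xT}\right)\psi(0)$ for some matrix $T$. In other words, translating a constellation amounts to a linear change of coordinates in $\C^{RM}$.

\section{The de Bruijn identities}
\label{sec:db}

Given a one-body form of degree $R$ with $\mu$-integrable coefficients, define
\[
\gamma=\int_\R\psi(x)\,d\mu(x),\qquad \eta=\iint_{x<x'}\psi(x)\wedge\psi(x')\,d\mu(x)\,d\mu(x'),
\]
and let $\xi=\ep_{RM+1}\wedge\cdots\wedge\ep_{RM+R}$. The following lemma is the standard argument of \cite{deBruijn,Sinclair,WW}. We include the proof because our forms need not come from the minors of a matrix.

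\begin{lem}\label{lem:db}
We have $Z_M=\PF(\omega)$, where:
\begin{enumerate}
\item If $R$ is even, then $\omega=\gamma$.
\item If $R$ is odd and $M$ is even, then $\omega=\eta$.
\item If $R$ and $M$ are odd, then $\omega=\eta+\gamma\wedge\xi\in\bigwedge^{2R}(\C^{R(M+1)})$.
\end{enumerate}
\end{lem}

\begin{proof}
If $R$ is even, the left side of \eqref{eq:onebody} is symmetric, so Fubini's theorem gives $\gamma^{\wedge M}=M!\,Z_M\vol$.

If $R$ is odd, it is antisymmetric, and $\eta=\frac12\iint\sgn(x'-x)\,\psi(x)\wedge\psi(x')\,d\mu\,d\mu$. Let $n=\lfloor M/2\rfloor$. Write $\eta^{\wedge n}/n!$ (for even $M$) or $\eta^{\wedge n}\wedge\gamma/n!$ (for odd $M$) as an integral over $\R^M$, and split according to the order of the variables. The result is $Z_M\vol$ times
\[
\frac1{2^nn!}\sum_{\sigma\in S_M}\sgn(\sigma)\prod_{j=1}^n\sgn\left(\sigma(2j)-\sigma(2j-1)\right).
\]
For even $M$, this is the Pfaffian of the antisymmetric matrix with ones above the diagonal, which is $1$. For odd $M$, grouping by $k=\sigma(M)$ gives $\sum_{k=1}^M(-1)^{M-k}=1$. Finally, in case 3 we have $\eta^{\wedge(n+1)}=0$ and $\xi\wedge\xi=0$, so $\omega^{\wedge(n+1)}/(n+1)!=\eta^{\wedge n}\wedge\gamma\wedge\xi/n!$.
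\end{proof}

\section{Statement of Results}
\label{sec:results}

\begin{thm}[Range of the Hyperpfaffian Formula]\label{thm:range}
Let $M\ge2$ and $b=\beta L^2$.
\begin{enumerate}
\item If $b$ is an integer, the ensemble has a polynomial one-body form. Hence $Z_M=\PF(\omega)$ for every weight, with $\omega$ as in Lemma \ref{lem:db}.
\item If $b$ is not an integer, there is no polynomial $F$ and no finite list of continuous functions $g_a:\R^{k_a}\to\C$, with $1\le k_a<M$, such that
\[
Z_M=F(I_1,\ldots,I_r),\qquad I_a=\int_{x_1<\cdots<x_{k_a}}g_a\,d\mu(x_1)\cdots d\mu(x_{k_a}),
\]
for all continuous weights of compact support.
\end{enumerate}
\end{thm}

For $M\ge3$, part 2 excludes every Hyperpfaffian or Berezin integral whose coefficients are single and double integrals of continuous functions, whatever its degree or dimension. Our main theorem bounds the degree in the remaining cases.

\begin{thm}[Forms of Small Degree]\label{thm:small}
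There is an absolute constant $C$ with the following property. Let $M\ge2$, and let $b$ be an integer. Then the ensemble has polynomial one-body forms of degree at most:
\begin{enumerate}
\item $C\sqrt M\,\log(dM)$, for any charges and lines;
\item $CJK\log^2M\,\log(dM)$, for any charges and lines;
\item $C\sqrt K\log^2M\,\log(dM)$, if the charges are equal and the lines are equally spaced.
\end{enumerate}
Conversely, every one-body form has degree at least $\frac13\log(d+1)$.
\end{thm}

Thus, for fixed $M$, the least degree is of order $\log(d+1)$, uniformly in the number of lines, their positions and their charges.

To state a bound which is independent of $M$, let $\rho(b)$ be the least value of $s_1+\cdots+s_r$ over all expressions $b=s_1^2+\cdots+s_r^2$ in positive integers.

\begin{thm}[Covariant Forms]\label{thm:cov}
Let $M\ge2$, and let $b$ be an integer. There is a covariant polynomial one-body form of degree
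\[
Q\rho(b)\le\left(1+3b^{-1/4}\right)\sqrt d.
\]
Every covariant one-body form has degree at least $\sqrt d$.
\end{thm}

When $b$ is a square, $Q\rho(b)=\sqrt d$ and we recover Wolff's form, which is therefore optimal among covariant forms. Taking $K=L=1$ gives the following.

\begin{cor}[One-Dimensional Ensembles]
For $M\ge2$ and every positive integer $\beta$, the least degree $R$ of a one-body form for the $\beta$-ensemble satisfies
\[
\tfrac13\log(\beta+1)\le R\le\min\left\{\sqrt\beta+3\beta^{1/4},\ C\log^2M\,\log(\beta M)\right\}.
\]
\end{cor}

The same forms give correlation functions, by the change of weight used in \cite{SW}. For $n\le M-2$, the definition of the $n^{\rm th}$ correlation function reads
\[
\mathcal R_n(u_1,\ldots,u_n)=\frac{Z_{M-n}'}{Z_M}\prod_{j<k}W(|u_k-u_j|)\prod_jw(u_j),
\]
where $Z'_{M-n}$ is the partition function for the weight $w(x)\prod_jW(|x-u_j|)$. When $b$ is an integer, $Z'_{M-n}$ is a Hyperpfaffian subject to the degree bounds above.

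\section{Confluent determinants}
\label{sec:conf}

Let $\vec p(z)=(1,z,\ldots,z^{N-1})^{\mathsf T}$, and let $\partial^l=\frac1{l!}\frac{d^l}{dz^l}$. Suppose $n_1+n_2+\cdots=N$. The confluent Vandermonde identity (see \cite[Section 5]{Wolff}) says that the matrix with columns $\partial^l\vec p(z_\nu)$, $0\le l<n_\nu$, has determinant $\prod_{\nu<\nu'}(z_{\nu'}-z_\nu)^{n_\nu n_{\nu'}}$.

For a positive integer $s$, take $N=sQM$ and define
\[
\psi_s(x)=\bigwedge_{k=1}^K\ \bigwedge_{l=0}^{s\ell_k-1}\partial^l\vec p(x+iy_k).
\]
By \eqref{eq:points}, a multiple of $\psi_s$ is a one-body form for $b=s^2$. This is the form used in \cite{Wolff}. It is covariant, with $T$ the nilpotent matrix for which $\vec p\,'=T\vec p$.

\subsection{Proofs of Theorem \ref{thm:cov} and of part 1 of Theorem \ref{thm:range}}

Let $\psi$ be covariant of degree $R$, and let $T=T_0+T_1$ be the Jordan decomposition, with $T_1$ nilpotent. Choose a basis in which $T_1$ is strictly upper triangular. The derivation of $\bigwedge^R(\C^{RM})$ induced by $T_1$ strictly lowers the sum of the indices of a basis form. The largest and smallest such sums differ by $R(RM-R)$. Therefore, the coefficients of $\psi$ are linear combinations of the functions
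\begin{equation}\label{eq:exppoly}
x^ke^{\lambda x},\qquad 0\le k\le R^2(M-1),\quad\lambda\in\C,
\end{equation}
and only $\lambda=0$ occurs if $T$ is nilpotent. Fix $x_2<\cdots<x_M$. By \eqref{eq:onebody}, $P$ is such a combination on the interval $x_1<x_2$. It is also a polynomial of exact degree $d(M-1)$ in $x_1$. Exponential monomials are linearly independent on an interval, so $R^2\ge d$.

For the construction, write $b=s_1^2+\cdots+s_r^2$ with $\sum_as_a=\rho(b)$. Place the forms $\psi_{s_a}$ on separate summands of a direct sum, and set
\[
\psi=\psi_{s_1}\wedge\cdots\wedge\psi_{s_r}.
\]
This form is covariant and has degree $Q\rho(b)$. The polynomials $P$ for the parameters $s_a^2$ multiply to the polynomial $P$ for $b$, so \eqref{eq:onebody} holds up to a nonzero constant. By \eqref{eq:exppoly}, the coefficients have degree at most $\sum_a(s_aQ)^2(M-1)=d(M-1)$.

It remains to bound $\rho(b)$. Removing the largest square from $b$ leaves $b'\le2\sqrt b$. By Lagrange's theorem, $b'$ is a sum of four squares, whose roots add up to at most $2\sqrt{b'}\le3b^{1/4}$. Hence $\rho(b)\le\sqrt b+3b^{1/4}$. \qed

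\subsection{Limits at infinity}

Let $\beta=1$ and $y_k=hk$, and let $\widehat P_h$ be $P$ divided by $\prod_{j<k}(y_k-y_j)^{L_jL_kM(M-1)}$. As $h\to\infty$, we have $\widehat P_h\to\Delta^{L_1^2+\cdots+L_K^2}$. In \cite[Section 7.1]{Wolff}, it is left open how to take this limit inside the Hyperpfaffian. A change of basis does it.

\begin{prop}
After a change of basis depending on $h$, Wolff's form becomes a one-body form for $\widehat P_h$ which converges, as $h\to\infty$, to a one-body form of the same degree for $\Delta^{L_1^2+\cdots+L_K^2}$.
\end{prop}

\begin{proof}
Let $N=M\sum_kL_k$. For $k\in\ul K$ and $0\le n<L_kM$, the polynomial
\[
f_{k,n}(z)=(z-iy_k)^n\prod_{j\ne k}\left(\frac{z-iy_j}{iy_k-iy_j}\right)^{L_jM}
\]
has degree less than $N$. Consider the $N\times N$ matrix with entries
\[
h^{(L_j-L_k)M}\,\partial^lf_{k,n}(x_m+iy_j),
\]
whose rows are indexed by $(k,n)$ and whose columns are indexed by $(m,j,l)$ with $0\le l<L_j$. It is obtained from the confluent Vandermonde matrix by a linear map on the rows and a rescaling of the columns. Its determinant is therefore $c_h\widehat P_h$ for some constant $c_h$.

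We have $f_{k,n}(x+iy_k)\to x^n$. For $j\ne k$, the coefficients of $f_{k,n}(x+iy_j)$ are at most a constant times $h^{n-L_jM}$. Since $n<L_kM$, the corresponding entries tend to zero. The limiting matrix is thus, up to the order of its columns, block diagonal with confluent Vandermonde blocks. Its determinant is $\pm\Delta^{\sum_kL_k^2}$, so $c_h\to\pm1$. For large $h$, take the wedge product of the columns belonging to one variable, and multiply it by a convergent choice of $c_h^{-1/M}$.
\end{proof}

These forms converge as polynomials of degree at most $d(M-1)$. Hence, for a fixed measure $\mu$, the forms $\omega$ of Lemma \ref{lem:db} converge as well.

\section{Forms of small degree}
\label{sec:net}

Throughout this section, $b$ is an integer. We first encode a sum over the labellings of a graph in the exterior algebra, at a cost which is logarithmic in the number of labels. We then produce such sums from algorithms for $P$.

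\subsection{Networks}

Consider a finite multigraph on the vertex set $\ul M$, with loops allowed and counted twice in the valence. Let $e$ range over the labellings of its edges by $\{0,\ldots,\chi-1\}$. A \emph{network} for $P$ with \emph{bond dimension} $\chi$ is an identity
\begin{equation}\label{eq:network}
P(\vec x)=\sum_e\prod_{m=1}^MT_m(e;x_m),
\end{equation}
where $T_m(e;x)$ is a polynomial in $x$ which depends only on the labels of the edges at $m$.

\begin{lem}\label{lem:encode}
Suppose $P$ has a network with bond dimension $\chi$ in which every valence is at most $\kappa$. Let $r$ be a positive even integer with $\binom{2r}r\ge\chi$. Let $\tau=1$ if $d$ is odd, and $\tau=2$ if $d$ is even. Then there is a polynomial one-body form of degree $\kappa r+\tau$.
\end{lem}

\begin{proof}
Give each edge its own $2r$ basis vectors, and choose $\chi$ distinct subsets of these of size $r$. Let $\alpha_j$ be the wedge product of the $j^{\rm th}$ subset, and let $\alpha_j^*$ be the wedge product of its complement. Choose signs so that $\alpha_j\wedge\alpha_j^*$ is the volume form of the edge. If $j\ne j'$, then $\alpha_j$ and $\alpha^*_{j'}$ share a factor, so $\alpha_j\wedge\alpha^*_{j'}=0$. Assign the $\alpha_j$ to one end of the edge and the $\alpha_j^*$ to the other.

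Give a vertex $m$ of valence $\kappa_m$ another $(\kappa-\kappa_m)r$ basis vectors, with product $\pi_m$, and $\tau$ more, with product $\lambda_m$. We have now used exactly $(\kappa r+\tau)M$ basis vectors. Define
\[
\phi_m(x)=\pi_m\wedge\sum T_m(e;x)\,\alpha(m,e).
\]
Here the sum is over the labellings of the edges at $m$, and $\alpha(m,e)$ is the product, over the ends at $m$, of the forms selected by those labels. Each $\phi_m$ has degree $\kappa r$.

All of the forms $\alpha_j$, $\alpha_j^*$ and $\pi_m$ are even, so they commute. A term of $\phi_1(x_1)\wedge\cdots\wedge\phi_M(x_M)$ vanishes unless the two ends of every edge carry the same label. By \eqref{eq:network}, we can order the basis so that
\[
\lambda_1\wedge\cdots\wedge\lambda_M\wedge\phi_1(x_1)\wedge\cdots\wedge\phi_M(x_M)=P(\vec x)\,\vol.
\]
Now set $\psi(x)=\sum_m\lambda_m\wedge\phi_m(x)$. Since $\lambda_m\wedge\lambda_m=0$,
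\[
\psi(x_1)\wedge\cdots\wedge\psi(x_M)=\sum_{\sigma\in S_M}\sgn(\sigma)^\tau P\left(x_{\sigma^{-1}(1)},\ldots,x_{\sigma^{-1}(M)}\right)\vol=M!\,P(\vec x)\,\vol.
\]
The last equality holds because $P$ transforms by $\sgn(\sigma)^d$ and $\tau\equiv d\pmod 2$. Rescaling and truncating $\psi$ completes the proof.
\end{proof}

As an example, expand each factor of $P$ as $W(x_n-x_m)=\sum_{j=0}^dx_n^jW_j(x_m)$. This is a network on the complete graph, with $\chi=d+1$. Take $\beta=1$ and $M=3$, with three lines of charge $10$, so that $d=900$. Since $\binom{12}6=924$, we may take $r=6$. Then $Z_3$ is the Hyperpfaffian of a $14$-form on $\C^{42}$, where \cite{Wolff} uses a $30$-form on $\C^{90}$. For large $M$ we need much sparser graphs.

\subsection{Computations by messages}

Think of each vertex $m$ as knowing only $x_m$. Fix a base point $\vec a\in\C^M$. A \emph{scheme} is a list of germs $u_1,\ldots,u_S$ at $\vec a$, called \emph{messages}. Each has a sender $\snd(s)$ and a receiver $\rcv(s)$ in $\ul M$, which may coincide. We require $u_s$ to be an analytic function of $x_{\snd(s)}$ and of the earlier messages received by $\snd(s)$. Here and below, ``analytic'' means analytic near the values taken at $\vec a$.

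The scheme \emph{computes} $P$ if $P=H_1\cdots H_M$ near $\vec a$, where $H_m$ is an analytic function of $x_m$ and the messages received by $m$. Its \emph{load} is the largest value, over all vertices, of the number of messages sent plus the number received.

The point of the next lemma is that the bond dimension depends only on the degree $D$ of $P$, however complicated the messages are.

\begin{lem}\label{lem:scheme}
If a scheme of load $\kappa$ computes $P$, then $P$ has a network with bond dimension $D+1$ and valences at most $\kappa+2$.
\end{lem}

\begin{proof}
By translating the variables and subtracting constants from the messages, we may assume that $\vec a=0$ and $u_s(0)=0$. Introduce an indeterminate $v_s$ for each message. Then $u_s=G_s(\vec x,u_1,\ldots,u_{s-1})$, where $G_s(\vec x,v_1,\ldots,v_{s-1})$ is a power series with no constant term. It involves only $x_{\snd(s)}$ and those $v_t$ for which $t<s$ and $\rcv(t)=\snd(s)$. Likewise, regard $H_m$ as a power series in $x_m$ and the $v_t$ with $\rcv(t)=m$.

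Write $[v^j]$ for extraction of the coefficient of $v^j$, and write $\equiv$ for equality up to terms of total degree greater than $D$. Define
\[
\Phi_S=H_1\cdots H_M,\qquad \Phi_{s-1}=\sum_{j=0}^DG_s^{\,j}\,[v_s^j]\Phi_s.
\]
Since $G_s$ has no constant term, $\Phi_{s-1}\equiv\Phi_s|_{v_s=G_s}$. For the same reason, the substitution $v_s=G_s$ preserves the relation $\equiv$. Performing these substitutions for $s=S,\ldots,1$ turns $\Phi_S$ into $P$. Hence $\Phi_0\equiv P$.

The series $G_s$ does not involve $v_t$ for $t\ge s$, so multiplication by $G_s$ commutes with $[v_t^j]$ for those $t$. Unwinding the recursion therefore gives
\[
\Phi_0=\sum_{e\in\{0,\ldots,D\}^S}[v_1^{e_1}\cdots v_S^{e_S}]\ \prod_{m=1}^M\Big(H_m\prod_{\snd(s)=m}G_s^{\,e_s}\Big).
\]
The $m^{\rm th}$ factor involves only $x_m$ and the $v_t$ with $\rcv(t)=m$. These sets of variables are disjoint, so the coefficient extraction factors:
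\[
\Phi_0=\sum_e\prod_{m=1}^MA_m(e;x_m).
\]
Each $A_m$ is a power series in $x_m$, and it depends only on the $e_s$ for which $m$ sends or receives message $s$. We draw one edge for each message, joining its sender to its receiver.

It remains to discard the terms of total degree greater than $D$. Let $A_m^{(j)}$ be the term of degree $j$ in $A_m$, with $A_m^{(j)}=0$ for $j<0$. Since $\Phi_0\equiv P$ and $\deg P=D$,
\[
P(\vec x)=\sum_e\ \sum_{c_1,\ldots,c_M=0}^D\ \prod_{m=1}^MA_m^{(c_m-c_{m-1})}(e;x_m),\qquad c_0=0.
\]
For $m<M$, let $c_m$ label a new edge from $m$ to $m+1$. Absorb the sum over $c_M$ into the last factor. This is the required network.
\end{proof}

In Lemma \ref{lem:encode} we may take $r\le\log\chi+2$, because $\binom{2r}r\ge2^r$. Also $D+1\le dM^2$. Thus, a scheme of load $\kappa\geq1$ gives a polynomial one-body form of degree
\begin{equation}\label{eq:degree}
R\le(\kappa+2)\left(\log(D+1)+2\right)+2=O\left(\kappa\log(dM)\right).
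\end{equation}

\subsection{Fast evaluation}

A \emph{program} starts from $x_1,\ldots,x_M$, and at each step applies an analytic function to at most two of the values already available. Note that raising a nonzero value to any power is a single step.

\begin{lem}\label{lem:program}
If a program with $n$ steps computes $P$ near $\vec a$, then a scheme of load $O(1+n/M)$ computes $P$.
\end{lem}

\begin{proof}
By inserting at most $2n$ steps which copy a value, we can arrange that each value is used at most twice. Place the input $x_m$ at vertex $m$, and distribute the steps among the vertices as evenly as possible. Each use of a value becomes a message from the vertex which produces it to the vertex which uses it. We list the messages in the order in which their values are produced. The vertex holding the output takes that output as its $H_m$, and the others take $H_m=1$. The load is at most $2+4\lceil3n/M\rceil$.
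\end{proof}

We use one result from computer algebra, due to Borodin and Moenck \cite{BM}; see \cite[Sections 8.2 and 10.1]{GG}. For $n\ge2$, there is a fixed sequence of $O(n\log^2n)$ additions and multiplications, with complex constants allowed, which does the following. Given at most $n$ numbers $z_\nu$ and at most $n$ evaluation points, it returns the values of $F(t)=\prod_\nu(t-z_\nu)$ and of $F'(t)$ at all of those points.

\subsection{Proof of the upper bounds in Theorem \ref{thm:small}}
\label{ssec:upper}

Choose a base point with distinct real coordinates. By \eqref{eq:degree}, it is enough to bound the load.

\emph{Part 1.} Let $n=\lfloor\sqrt M\rfloor$, and divide $\ul M$ into $n$ groups of size at most $n+2$. There are $n(n+1)/2\le M$ unordered pairs of groups, counting each group paired with itself. Assign these pairs to distinct vertices. Each vertex $m$ sends $x_m$ to the $n$ vertices whose pair includes its group. The vertex assigned to a pair takes as its $H$ the product of the factors of $P$ whose two indices lie one in each group of the pair. Unassigned vertices take $H=1$. Every factor of $P$ occurs once, and the load is at most $3n+4$.

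If $K>M$, then parts 2 and 3 follow from part 1. We therefore assume $K\le M$, so that $\log(KM)\le2\log M$.

\emph{Part 2.} We use the points $z_\nu$ and charges $q_\nu$ of \eqref{eq:points}. For each of the $J$ values $\ell$ taken by the $q_\nu$, let $F_\ell(t)=\prod_{q_\nu=\ell}(t-z_\nu)$. Put
\[
u_{\nu,\ell}=\begin{cases}F_\ell(z_\nu)&\text{if }q_\nu\ne\ell,\\ F_\ell'(z_\nu)&\text{if }q_\nu=\ell.\end{cases}
\]
Fast evaluation finds all of these numbers in $O(JKM\log^2M)$ steps. A further $O(JKM)$ steps give
\[
\prod_{\nu,\ell}u_{\nu,\ell}^{\,bq_\nu\ell}=\prod_{\nu\ne\nu'}(z_\nu-z_{\nu'})^{bq_\nu q_{\nu'}}=\pm c^2P^2.
\]
Since $P(\vec a)\ne0$, one more step, using the appropriate branch of the square root, gives $P$ near $\vec a$. By Lemma \ref{lem:program}, the load is $O(JK\log^2M)$.

\emph{Part 3.} The case $K=1$ is contained in part 2, so let $K\ge2$. Let $h$ be the spacing of the lines, and put $S_j=\prod_{m,n=1}^M(x_m-x_n+ijh)$. Up to a nonzero constant,
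\[
P=\Delta^{bK}\Big(\prod_{j=1}^{K-1}S_j^{K-j}\Big)^b.
\]
As in part 2, $\Delta$ costs $O(M\log^2M)$ steps. So does each $S_j=\prod_mF(x_m+ijh)$, where $F(t)=\prod_n(t-x_n)$. Let $s=\lfloor\sqrt{K-1}\rfloor$. We compute separately the $S_j$ with $s^2<j<K$, of which there are at most $2s$.

For the others, we adapt the baby-step giant-step method of Pollard and Strassen; see \cite[Chapter 19]{GG}. Each $j\le s^2$ is uniquely $k+ls$ with $1\le k\le s$ and $0\le l<s$. Define
\[
u_{m,k}=x_m+ikh,\qquad v_{n,l}=x_n-ilsh,\qquad A(t)=\prod_{m,k}(u_{m,k}-t),\qquad B(t)=\prod_{n,l}(t-v_{n,l}).
\]
Then $u_{m,k}-v_{n,l}=x_m-x_n+ijh$, which is nonzero at $\vec a$. The exponent splits as $K-j=(K-k)-ls$. Hence
\[
\prod_{j=1}^{s^2}S_j^{K-j}=\prod_{m,k}B(u_{m,k})^{K-k}\prod_{n,l}A(v_{n,l})^{-ls}.
\]
Both $A$ and $B$ have degree $sM$, and each is evaluated at $sM$ points. The whole program therefore has $O(sM\log^2M)$ steps, and the load is $O(\sqrt K\log^2M)$. \qed

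\medskip
These bounds use the structure of $P$, and do not follow from its degree alone. Let $d$ be even. The symmetric polynomials of degree at most $d(M-1)$ in each variable form a space of dimension at least $(1+d/2)^M$. A polynomial form of degree $R$ has at most $dM(eM)^R$ parameters. For large $M$, a generic such polynomial therefore needs $R$ of order at least $M\log d/\log M$.

\section{Obstructions}
\label{sec:obstruct}

\subsection{Proof of the lower bound in Theorem \ref{thm:small}}

We bound the rank of $P$ across a division of the particles into two groups. For Laughlin states, this rank is studied in connection with particle entanglement \cite{ILO,MEA}.

Let $\psi$ have degree $R$, let $n=\lfloor M/2\rfloor$, and consider
\[
x_1<\cdots<x_n<0<x_{n+1}<\cdots<x_M.
\]
For each choice of $x_{n+1},\ldots,x_M$, view $P$ as a function of $x_1,\ldots,x_n$. By \eqref{eq:onebody}, it is a linear combination of the coefficients of $\psi(x_1)\wedge\cdots\wedge\psi(x_n)$. These functions therefore span a space of dimension at most $2^{RM}$. After dividing by the interactions within each group, we get the same bound for the span $V$ of the polynomials
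\[
\prod_{k>n}\ \prod_{m\le n}W(x_k-x_m).
\]

Write $\prod_{m\le n}W(t-x_m)=\sum_{j=0}^{nd}c_j(x_1,\ldots,x_n)\,t^{nd-j}$. As $x_{n+1},\ldots,x_M$ range over an open set, $V$ contains every product of $M-n$ of the $c_j$. Since $c_0=1$ and $M-n\geq n$, it contains every product of $n$ of them.

The polynomial $c_j$ has total degree at most $j$, and degree at most $d$ in each variable. Its part of degree $j$ is the coefficient of $t^{nd-j}$ in $\prod_m(t-x_m)^d$. Hence, for $k\in\ul n$ and $0\le e\le d$, the lexicographically leading monomial of $c_{(k-1)d+e}$ is $x_1^d\cdots x_{k-1}^dx_k^e$. It follows that $\prod_{k=1}^nc_{(k-1)d+e_k}$ has leading monomial
\[
\prod_{k=1}^nx_k^{(n-k)d+e_k}.
\]
These monomials are distinct for distinct $\vec e\in\{0,\ldots,d\}^n$. Thus $(d+1)^n\le\dim V\le2^{RM}$. Since $n\ge M/3$, we get $R\ge\frac13\log(d+1)$. \qed

\subsection{Proof of part 2 of Theorem \ref{thm:range}}

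We first find a branch point of $W$. For $t>0$, using principal branches,
\[
W(t)=\prod_\delta(t-i\delta)^{bn_\delta},\qquad n_\delta=\sum_{y_k-y_j=\delta}\ell_j\ell_k.
\]
The integers $n_\delta$ have no common prime factor, by the argument of Gauss's lemma. Indeed, given a prime $p$, let $j$ be the least and $k$ the greatest index whose $\ell$ is not divisible by $p$. Any other pair of lines with difference $y_k-y_j$ involves an $\ell$ divisible by $p$. So $n_{y_k-y_j}\equiv\ell_j\ell_k\not\equiv0\pmod p$. Since $b\notin\Z$, there is consequently a $\delta_0$ with $bn_{\delta_0}\notin\Z$.

Suppose $Z_M=F(I_1,\ldots,I_r)$ as in the theorem. Let $\Psi(\vec x)=\prod_{m<n}W(|x_n-x_m|)$, and replace each $g_a$ by the continuous symmetric function which agrees with it on the ordered region. Then
\[
Z_M=\frac1{M!}\int_{\R^M}\Psi\,d\mu^M,\qquad I_a=\frac1{k_a!}\int_{\R^{k_a}}g_a\,d\mu^{k_a}.
\]
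By weak convergence, the identity extends to the measures $\mu=\sum_{m=1}^Mt_m\delta_{x_m}$ with $t_m>0$. Both sides are now polynomials in the $t_m$. Comparing the coefficients of $t_1\cdots t_M$ shows that $\Psi$ is a finite linear combination of products
\begin{equation}\label{eq:blocks}
\prod_Bg_{a(B)}\left((x_m)_{m\in B}\right),
\end{equation}
where $B$ runs over the blocks of a partition of $\ul M$, and every block has size less than $M$.

Choose disjoint sets $X_2,\ldots,X_M$ of negative numbers, each of size $n$. For each $(x_2,\ldots,x_M)\in X_2\times\cdots\times X_M$, consider
\[
f(t)=\prod_{m=2}^MW(t-x_m),\qquad t>0,
\]
which is a nonzero multiple of $\Psi(t,x_2,\ldots,x_M)$. In \eqref{eq:blocks}, the block containing the index $1$ contains at most $M-2$ other indices. Hence all of these functions $f$ lie in a space of dimension at most $C'n^{M-2}$, where $C'$ does not depend on $n$.

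On the other hand, each $f$ continues analytically in the complement of the finite set of points $x+i\delta$, where $x\in\bigcup_mX_m$ and $\delta$ is a difference of two of the $y_k$. Continue $f$ along a loop which encircles only $x+i\delta_0$. This multiplies $f$ by $e^{2\pi ibn_{\delta_0}}\ne1$ if $x$ is one of $x_2,\ldots,x_M$, and leaves it unchanged otherwise. The $n^{M-1}$ functions $f$ are thus joint eigenvectors of these continuations, with distinct systems of eigenvalues. They are linearly independent, so $n^{M-1}\le C'n^{M-2}$. This is false for large $n$. \qed

\medskip
The same comparison of coefficients gives a converse to case 1 of Lemma \ref{lem:db}. Let $R$ be even, and let $\psi:\R\to\bigwedge^R(\C^{RM})$ be continuous. If $Z_M=\PF(\int\psi\,d\mu)$ for all continuous weights of compact support, then $\psi$ satisfies \eqref{eq:onebody}. The lower bound of Theorem \ref{thm:small} therefore applies to every formula of this kind.

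\section{Circular ensembles}
\label{sec:circ}

Now let $0<y_1<\cdots<y_K$ be radii, and place a charge $L_k$ at $y_k\zeta_m$, where $\zeta_m=e^{ix_m}$ and $0\le x_1<\cdots<x_M<2\pi$. The partition function $Z_M$ is the integral of the Boltzmann factor over these angles, with an integrable weight $w$. Assume that $b$ is an integer, and define
\[
P^\circ(\vec\zeta)=\prod_{m<n}\ \prod_{j,k=1}^K(y_k\zeta_n-y_j\zeta_m)^{b\ell_j\ell_k}.
\]
Like $P$, this polynomial has total degree $D$ and transforms by $\sgn(\sigma)^d$.

For $m<n$, put $\theta=-ie^{-i(x_m+x_n)/2}$. As in \cite[Section 9]{Wolff},
\[
|y_k\zeta_n-y_k\zeta_m|=\theta\,(y_k\zeta_n-y_k\zeta_m),\qquad
|y_k\zeta_n-y_j\zeta_m|\,|y_j\zeta_n-y_k\zeta_m|=\theta^2(y_k\zeta_n-y_j\zeta_m)(y_j\zeta_n-y_k\zeta_m).
\]
The Boltzmann factor is therefore a constant times $P^\circ(\vec\zeta)\prod_me^{-id(M-1)x_m/2}w(x_m)$. We absorb everything except $P^\circ$ into a complex measure $\mu$ on $[0,2\pi)$. One-body forms are defined by \eqref{eq:onebody} with $P^\circ$ in place of $P$, and Lemma \ref{lem:db} holds with the same proof.

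\begin{thm}[Circular Partition Function]
Let $M\ge2$, and let $b$ be an integer. Then $Z_M=\PF(\omega)$, where $\omega$ is built as in Lemma \ref{lem:db} from a one-body form of degree at most
\[
\min\left\{Q\rho(b),\ C\sqrt M\log(dM),\ CJK\log^2M\,\log(dM)\right\},
\]
with $C$ an absolute constant.
\end{thm}

\begin{proof}
For the $KM$ points $y_k\zeta_m$, the right side of \eqref{eq:points} becomes $c\,P^\circ\prod_m\zeta_m^{\,\iota}$, where $c\neq0$ and $\iota=b\sum_{j<k}\ell_j\ell_k$. The first bound follows from the construction in Section \ref{sec:conf}, after replacing $x+iy_k$ by $y_k\zeta$ and dividing the form by $\zeta^\iota$.

Lemmas \ref{lem:encode}--\ref{lem:program} use only the degrees of the polynomial and its symmetry, so they apply to $P^\circ$ in the variables $\zeta_m$. Take a base point with distinct coordinates on the unit circle. Part 1 of Section \ref{ssec:upper} is unchanged. Part 2 needs $O(M)$ additional steps to remove the factor $\prod_m\zeta_m^{2\iota}$.
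\end{proof}

\end{document}
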